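# A 5/3 Barrier for Numerical Taxonomy

Claude

*Autonomous unpublished manuscript*

**(Fitting Tree Metrics under $L_\infty$ within a Smaller Factor Is W[1]-Hard under Randomized Reductions)**

## Abstract

Given an $n\times n$ distance matrix $D$, we seek a tree metric $T$ minimizing $\|T-D\|_\infty$. Agarwala et al. approximated this problem within 3 and proved it NP-hard to approximate below $9/8$. We show that no polynomial-time algorithm achieves a constant ratio below $5/3$, unless Clique has a randomized fixed-parameter algorithm. Such an approximation would also decide 3SAT with $\mu$ clauses in randomized time $2^{O(\mu^{5/6})}$. This lower bound cannot be turned into NP-hardness unless NP has quasi-polynomial algorithms, because every ratio above $3/2$ is attainable in time $n^{O(\log n)}$. Under these assumptions, approximation within a ratio strictly between $3/2$ and $5/3$ is neither polynomial nor NP-hard.

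## 1 Introduction

Estimates of evolutionary distance rarely agree exactly with a tree. A basic task in phylogeny and in hierarchical clustering is therefore to find a weighted tree that reproduces the estimates as closely as possible. We measure closeness by the largest error.

**The Numerical Taxonomy Problem under $L_\infty$**

**Input:** A distance matrix $D$ on a set $S$ of $n$ species.

**Output:** A tree metric $T$ on $S$ minimizing $\|T-D\|_\infty$.

Write $\varepsilon(D)$ for the minimum.

**History** Farach, Kannan and Warnow [8] solved the problem exactly for ultrametrics. Agarwala et al. [1] reduced general trees to ultrametrics with the loss of a factor 3, and showed that ratios below $9/8$ are NP-hard. To our knowledge, these are still the best published bounds. Chepoi and Fichet [5] recast the algorithm in terms of subdominant ultrametrics. Later work on other norms includes a polylogarithmic ratio for $L_p$ [2] and a constant ratio for $L_1$ [6]. For the related problem of fitting triplet dissimilarities under $L_\infty$, ratios below $1.4$ are NP-hard [11].

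**Our Results** The main result is a randomized reduction from Clique (Theorem 4.1). It maps a graph $(V,E)$ and an integer $k$ to a metric on $|V|^{O(1)}2^{O(k^5)}$ species, with a gap arbitrarily close to $5/3$. A polynomial-time algorithm with a constant ratio below $5/3$ would therefore put W[1] in randomized FPT. If 3SAT has no randomized $2^{O(\mu^{1-c})}$-time algorithm for any $c>0$, the reduction excludes even running time $n^{O(\log^a n)}$ for $a<1/5$.

To show that a lower bound of this unusual kind is necessary, we also prove that ratio $3/2+\delta$ is attainable in time $n^{O(\log n)}$ for fixed $\delta>0$. The same rounding gives ratio $2+\delta$ in polynomial time. This paper does not decide which ratios between $5/3$ and 2 are attainable in polynomial time.

Both bounds come from a resemblance to Yannakakis's clique versus independent set problem [14]. The algorithm adapts his halving argument. The reduction is inspired by the unambiguous DNFs of Göös [10], Balodis et al. [3] and Pabbaraju [13], which show that halving cannot be improved to a polynomial bound. From that line of work, and from the sink function of [4], we borrow the device of pairwise contests with at most one overall winner. Those results concern query and communication complexity, and we use none of them in our proofs. Our task is to make such contests encode a hard computation, and to realize them by distances with the right gap.

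Section 2 collects definitions and tools. Section 3 gives the algorithms, and Section 4, which is independent of it, gives the reduction. Section 5 draws the consequences.

## 2 Preliminaries

**Definition 2.1** *A* tree metric *on $S$ is the path metric of a weighted tree whose vertices include $S$ and whose leaves lie in $S$.*

We regard the tree as a continuum, so a *point* may lie inside an edge. A point $o$ *separates* $i$ and $j$ if it lies on the path between them. The *branches* at $o$ are the components of $T-o$. Logarithms are binary.

**Theorem 2.2 (Erdős and Rado [7])** *Among more than $s!(\kappa-1)^s$ distinct sets of size $s$, there are $\kappa$ whose pairwise intersections all coincide (a* sunflower*).*

**Theorem 2.3 (Gabber and Galil [9]; see [12])** *There is a constant $\gamma>0$ such that, for every square $M$, one can construct in polynomial time a graph on $M$ vertices, of maximum degree at most 8, in which every set $U$ of at most $M/2$ vertices has at least $\gamma|U|$ outgoing edges.*

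We use two hypotheses.

**Hypothesis A** No randomized algorithm decides whether a graph $(V,E)$ has a $k$-clique in time $f(k)|V|^{O(1)}$ with $f$ computable.

**Hypothesis B** For no $c>0$ does a randomized algorithm decide 3SAT with $\mu$ clauses in time $2^{O(\mu^{1-c})}$.

Hypothesis A is the randomized form of FPT $\ne$ W[1]. Hypothesis B is a randomized assumption of the "Almost-ETH" type used in [15]. We do not assume the Exponential Time Hypothesis. The recently announced algorithms against it (see [16]) save a polylogarithmic factor in the exponent, which is consistent with Hypothesis B.

## 3 Upper Bound

Fix $\delta\le 1/2$ with $1/\delta$ an integer. The 3-approximation of [1] either fits $D$ exactly or yields $O(1/\delta)$ candidates, one of which lies between $\varepsilon(D)$ and $(1+\delta)\varepsilon(D)$. We try each candidate, scale it to 1, and keep the best tree found. So fix a tree $T$ with $\|T-D\|_\infty\le1$. For a point $o$ of $T$, let $x^o_i$ be the distance from $o$ to species $i$.

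**Lemma 3.1** *Given a constant $b\ge1$ and a vector $\ell$ with $\ell\le x^o\le\ell+b$ for some point $o$, we can find a tree with error at most $1+(b+\delta)/2$ in polynomial time.*

**Proof:** For a vector $y$ and $i\ne j$, put $g_y(i,j)=y_i+y_j-D[i,j]$. Let $\beta_y(i,j)$ be the maximum, over paths from $i$ to $j$ in the complete graph on $S$, of the smallest value of $g_y$ on the path. Consider the constraints
$$y_i\ge y_j-D[i,j]-1,\qquad y_i\ge\beta_y(i,j)+D[i,j]-2-\ell_j-b. \tag{1}$$

The vector $x=x^o$ satisfies them. The first is the triangle inequality. For the second, $p(i,j)=x_i+x_j-T[i,j]$ satisfies $p(i,j)\ge\min\{p(i,r),p(r,j)\}$ and is within 1 of $g_x$. Hence $\beta_x\le p+1\le g_x+2$.

Start from $y=\ell$. While a constraint is violated by more than $\delta$, increase its left side by $\delta$. The right sides are monotone in $y$, so $y\le x$ throughout, and we stop within $nb/\delta$ steps. (On a wrong guess we abort after that many.)

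Put $\rho=(b+\delta)/2$. At the end,
$$g_y\le\beta_y\le g_y+2+2\rho\quad\text{and}\quad\beta_y(i,j)\le 2y_i+1+\delta.$$
Since $\beta_y(i,j)\ge\min\{\beta_y(i,r),\beta_y(r,j)\}$, there is a rooted tree in which the common ancestor of $i$ and $j$ has depth $(\beta_y(i,j)-1)/2$, up to a common shift. Place leaf $i$ at depth $y_i+\rho/2$, which is below all its ancestors because $\rho>\delta$. The error on $i,j$ is $g_y(i,j)-\beta_y(i,j)+1+\rho\in[-1-\rho,1+\rho]$. ∎

**Lemma 3.2** *In time $n^{O(\log n)}$ we can list vectors, one of which satisfies $\ell\le x^o\le\ell+1+3\delta$ for some point $o$.*

**Proof:** First fix any $o$ and write $x=x^o$. Choose $a,a'$ separated by $o$, and round $x_a,x_{a'}$ down to multiples $h_a,h_{a'}$ of $\delta$. Then
$$z_i=\max\{D[a,i]-h_a,\ D[a',i]-h_{a'}\}$$
is within 2 of $x_i$.

A *threshold* is a pair $(i,\theta)$ with $\theta\in\{z_i-2,z_i-2+\delta,\dots,z_i+3\}$. It is *low* if $x_i\le\theta$, and *high* if $x_i>\theta+1$. Two thresholds $(i,\theta),(j,\theta')$ are *linked* if $\theta+\theta'\ge D[i,j]-1$. Two low thresholds are always linked. Two high thresholds whose species are separated by $o$ are never linked.

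We label every threshold "not low" or "not high". Let $X$ be the unlabelled set, and call a member *popular* if it is linked to at least two thirds of $X$. Repeatedly apply the first applicable rule.

1. If an unpopular member is low, label the members not linked to it "not low".
2. If two popular members (possibly equal) are high and separated by $o$, label the members linked to both "not high".
3. Otherwise, label the unpopular members "not low" and the popular members "not high".

Rules 1 and 2 label at least a third of $X$. They are correct, because every species is separated from one of any two separated species. Rule 3 errs only on high thresholds, all of which lie in one branch.

Let $\ell^o_i$ be the maximum of $z_i-2$ and the thresholds of $i$ labelled "not low". Then $\ell^o\le x^o$, and $x^o_i\le\ell^o_i+1+\delta$ outside at most one branch. If rule 3 errs, say that $o$ *points* into that branch. Given $z$, there are only $n^{O(\log n)}$ possible runs.

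Call species and branch points *nodes*. Mark all nodes, and mark points at steps of $\delta$ along each edge. Either some marked point $o$ does not point, and we take $\ell=\ell^o$, or two neighboring marked points $o,o'$ point at each other. In the latter case every species avoids one of the two exceptional branches, so $\ell=\max\{\ell^o,\ell^{o'}-\delta\}$ works.

It remains to enumerate $z$. Consider the marked points of one edge at distance at least 4 from both its ends, and use the same $a,a'$ for all of them. They have the same vector $x-z$. They also have the same links, since thresholds on the same side are always linked and sums across the edge do not change. We may therefore use the same run at all of them, so they all point the same way or none points.

Consequently we may take $o$ and $o'$ within distance 5 of a node. That node is the median of three species, not necessarily distinct. Given those species, $D$ determines $x_a$ and $x_{a'}$ up to $O(1)$. This leaves polynomially many choices of $z$. ∎

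Lemma 3.1 also applies with $o$ a species $a$, $\ell_i=D[a,i]-1$ and $b=2$. Rescaling $\delta$, we obtain:

**Theorem 3.3** *For every fixed $\delta>0$, ratio $2+\delta$ is attainable in polynomial time, and ratio $3/2+\delta$ in time $n^{O(\log n)}$.*

## 4 Lower Bound

**Theorem 4.1** *Fix an integer $m\ge1$. Given a graph $G=(V,E)$ and an integer $k$, a randomized algorithm running in time $|V|^{O(1)}2^{O(k^5)}$ computes a metric $D$ such that:*

1. *If $G$ has a $k$-clique, then $\varepsilon(D)\le\frac32$.*
2. *If not, then $\varepsilon(D)\ge\frac52-\frac1{2m}$ with probability at least $2/3$.*

The proof occupies this section. We build many copies of a network whose cuts are strategies in a game about cliques. Any good tree yields cuts in many copies, and these cuts must avoid certain *opposed* pairs of links. We make opposition common enough that avoiding it reveals a clique. We also make it structured enough that, in the trees arising from cliques, every distance stays in a known interval of length 3.

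By adding universal vertices, we may assume that $k$ exceeds any constant depending on $m$. Put
$$w=\max\{\lceil(\log|V|)/k\rceil,\ 1000k^4\},\qquad h=k+\lceil\log w\rceil,$$
$$M=2^{24k^2h},\qquad L=2^{-3h}M,\qquad K=M^4,\qquad q=2^{-11kh}.$$
Then $w\ge400k^3h$ and $kw\le2^h$.

### 4.1 The game and its network

Let $F$ be the field with $2^w$ elements. Identify the vertices of $G$ with distinct polynomials over $F$ of degree less than $k$. A *tuple* is any sequence $s=(P_1,\dots,P_k)$ of polynomials of degree less than $k$.

A *column* is a pair $e=\{i,j\}\subseteq\{1,\dots,k\}$. Fix distinct elements $\xi(e,r)\in F$ for all columns $e$ and $1\le r\le2k$. For $i<j$, column $e$ of $s$ is the string whose $r$th *symbol* is
$$\bigl(P_i(\xi(e,r)),\,P_j(\xi(e,r))\bigr)\in F^2.$$

A verifier and a prover play as follows.

1. The verifier chooses $c\in F^k$.
2. The prover names $\sigma\in F^k$, claiming that $\sigma_i=P_i(c_i)$ for all $i$.
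3. The verifier chooses a pair $\{i,j\}$.
4. The prover names adjacent vertices $P_i,P_j$ with $P_i(c_i)=\sigma_i$ and $P_j(c_j)=\sigma_j$.
5. The verifier chooses one of the two indices as the *focus*; call it $i$. At most $2k$ times, she then chooses a column containing $i$, and the prover names its next symbol. The component of the symbol belonging to $i$ must agree with $P_i$. She may stop at any time.

In step 2 we allow only those $\sigma$ for which step 4 has a legal reply for every pair. If some $c$ has no such $\sigma$, then $G$ has no $k$-clique. We then output a 4-cycle with edges of length 5, which has $\varepsilon(D)\ge5/2$.

A finished play is *true* for a tuple $s$ if all the prover's replies are the ones computed from $s$.

Associate a network with a left end and a right end to each position of the game. A finished play is a single edge, called a *link*. At the verifier's turn, join the networks of her options in parallel. At the prover's turn, join the networks of his options in series, in lexicographic order.

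Let $H$ be the graph of Theorem 2.3 on $M$ vertices, which we call *terminals*. Replace each edge $uv$ of $H$ by a copy of the network of the whole game, with left end $u$ and right end $v$. The vertices of the resulting graph are *junctions*. It has at most $2^{10kw}$ links. For a link $\alpha$, write $P^\alpha$ for the polynomial named for its focus, and $\alpha_e$ for the string revealed in column $e$.

Suppose that a link on $uv$ is not true for $s$. Its *side* under $s$ is $u$ if its first incorrect reply precedes the correct reply lexicographically, and is $v$ otherwise.

If $s$ is a clique, then its replies are legal, and we can assign each junction of the copy on $uv$ to $u$ or $v$ so that:

- the ends $u,v$ are assigned to themselves;
- each true link has its left end assigned to $u$ and its right end to $v$;
- every other link has both ends assigned to its side.

Indeed, at each prover's turn reached by correct replies, assign everything before the correct option to $u$ and everything after it to $v$, and recurse on the correct option.

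### 4.2 Opposed links

Two links $\alpha,\beta$ are *comparable* if:

- they lie on disjoint edges of $H$;
- they have the same pair $\{i,j\}$ and the same focus $i$;
- their vectors $c$ agree outside coordinate $i$; and
- $P^\alpha\ne P^\beta$.

If $\beta$ is true for $s$, then $\beta$ determines the correct replies in steps 2 and 4 of $\alpha$. One of these differs from the reply in $\alpha$. So the side of $\alpha$ under $s$ can be computed from $\alpha$ and $\beta$ alone. Denote the terminal so computed by $u(\alpha|\beta)$.

Choose three random tables, with all entries independent.

- For each column $e$ and each unordered pair of distinct symbols $z,z'$, choose a uniform *winner* $W(e,\{z,z'\})\in e$.
- For each column $e$, each nonempty string $\omega$ of at most $2k$ symbols, and each terminal $u$, *mark* $(e,\omega,u)$ with probability $q$.
- For each ordered pair of distinct polynomials, choose a uniform terminal $\Phi(P,P')$.

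A string $\omega$ *grants* $u$ in column $e$ if $(e,\omega,u)$ is the one and only marked triple $(e,\omega',u')$ such that $\omega'$ is a prefix of $\omega$ and $\operatorname{dist}_H(u,u')\le2$. Here $\omega$ counts as a prefix of itself.

**Definition 4.2** *Comparable links $\alpha,\beta$ with focus $i$ are* opposed *if:*

- **(O1)** *in every column $e\ni i$, the strings $\alpha_e,\beta_e$ differ at a position where both are defined, and the symbols at the first such position have winner $i$;*
- **(O2)** *in every column $e\ni i$, the string $\beta_e$ grants $u(\alpha|\beta)$, and $\alpha_e$ grants $u(\beta|\alpha)$;*
- **(O3)** *$\Phi(P^\alpha,P^\beta)=u(\alpha|\beta)$ and $\Phi(P^\beta,P^\alpha)=u(\beta|\alpha)$.*

A link is *raised* by $s$ if it is opposed to a link that is true for $s$. A raised link is not itself true for $s$.

**Lemma 4.3** *For any tables, suppose that $s$ raises $\alpha$ and $\alpha'$, and that their sides under $s$ differ. Then they lie on disjoint edges of $H$, and no tuple makes both true.*

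**Proof:** Let $\beta,\beta'$ be links true for $s$ and opposed to $\alpha,\alpha'$ respectively. Let their foci be $i,i'$, and let $u\ne u'$ be the two sides.

Take a column $e$ containing $i$ and $i'$. The strings $\beta_e,\beta'_e$ are prefixes of column $e$ of $s$, so one is a prefix of the other. By (O2) they grant $u$ and $u'$. Hence $\operatorname{dist}_H(u,u')\ge3$, and the two edges are disjoint.

Now suppose that $\alpha$ and $\alpha'$ are both true for $s'$. By (O1), the first difference between $s$ and $s'$ in column $e$ has winner $i$, and also has winner $i'$. Thus $i=i'$, so $P^\alpha=P^{\alpha'}$ and $P^\beta=P^{\beta'}$. By (O3), $u=u'$, a contradiction. ∎

### 4.3 The distance matrix

Subdivide every link $\alpha$ into a path of $2m$ edges. Call its vertices $\alpha(t)$, for $t=-1,-1+\frac1m,\dots,1$, from left to right. The species are all these vertices, including the junctions. Pairs of distinct species fall into four classes.

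**A:** *Close pairs.* Consecutive vertices of a link have $D=8.5+\frac1m$.

**B:** *Far pairs.* If $\alpha,\beta$ are opposed, then $D[\alpha(t),\beta(t)]=13.5$ for every $t$.

**C:** *Exclusive pairs.* Suppose that $\alpha,\beta$ lie on disjoint edges of $H$ and no tuple makes both true. An interior vertex of $\alpha$ and an interior vertex of $\beta$ have $D=12.5$, unless they form a far pair.

**D:** *Other pairs.* All remaining pairs have $D=11.5$.

The classes are disjoint. Every off-diagonal entry lies in $[8.5,13.5]$, so $D$ is a metric. Whether some tuple makes two links true is a linear system over $F$. The whole construction takes time $2^{O(kw)}=|V|^{O(1)}2^{O(k^5)}$.

**Lemma 4.4** *If $G$ has a $k$-clique, then $\varepsilon(D)\le3/2$ for every choice of tables.*

**Proof:** Let $s$ be a clique. Take a star with one arm of length 2 for each terminal, and measure *height* from its center. Put each junction at height 1 on the arm of the terminal to which it is assigned. For a link $\alpha$ on $uv$, put $\alpha(t)$:

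- at height $|t|$ if $\alpha$ is true for $s$, on arm $u$ for $t<0$ and on arm $v$ for $t>0$;
- at height $2-|t|$ on the arm of its side if $\alpha$ is raised;
- at height 1 on the arm of its side otherwise.

These placements agree at the junctions. Let $d$ be distance in the star. For species in the networks of disjoint edges, $d$ is the sum of the heights. We check the four classes.

Close pairs have $0\le d\le1/m$.

Far pairs have $2\le d\le4$. If one link is true, the other is raised and the heights sum to 2. If neither is true, both heights are at least 1.

Exclusive pairs have $1\le d\le4$, since one of the two links is not true.

Other pairs have $0\le d\le3$. Indeed, $d>3$ requires two heights above 1 on different arms. The species are then interior vertices of raised links with different sides. By Lemma 4.3, the pair is far or exclusive.

Attach each species to its position by a new edge of length 5, and discard unused parts of the star. The resulting distances $d+10$ are within $3/2$ of $D$. ∎

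### 4.4 Opposed pairs are unavoidable

A set of links is *regular* if:

- they have the same pair, the same focus $i$, and the same $c$ outside coordinate $i$;
- their polynomials $P^\alpha$ are distinct; and
- in each column $e\ni i$, their strings are distinct and have a common positive length.

A set of edges of $H$ is *spread* if any two are at distance at least 5. Links of a regular set that lie on different edges of a spread set are comparable.

**Lemma 4.5** *With probability at least $2/3$, every regular set consisting of $K$ links on each of $L$ spread edges contains an opposed pair.*

**Proof:** We obtain (O1), (O2) and (O3) in turn. Each of the following claims fails with probability at most $1/9$, given the earlier ones.

CLAIM 4.5A *Every regular set of $K_0=2^{5kh}$ links contains a pair satisfying (O1).*

PROOF: Put $\kappa=4^h$. Fix $i$ and $\kappa$ vectors of symbols, indexed by the columns $e\ni i$, that are pairwise different in every coordinate. A given pair of vectors has winner $i$ in every coordinate with probability $2^{1-k}$. Different pairs use different entries of $W$. So no pair succeeds with probability at most $\exp(-\kappa^22^{-k-1})$.

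There are at most $k2^{2kw\kappa}$ choices, and $\kappa2^{-k-1}\ge2^{k-1}w^2$. By a union bound, we may assume that every choice contains a successful pair.

Given the regular set, represent $\alpha$ by the set of all $(e,\omega)$ with $\omega$ a nonempty prefix of $\alpha_e$. These sets are distinct and have a common size at most $2k$. Since $K_0>(2k)!\,\kappa^{2k}$, Theorem 2.2 gives a sunflower of $\kappa$ links. In each column, any two of these links have the same longest common prefix. That prefix is proper, and the $\kappa$ symbols following it are pairwise different. A successful pair among the resulting vectors satisfies (O1). □

CLAIM 4.5B *Every regular set with one link on each of $L$ spread edges contains a pair satisfying (O1) and (O2).*

PROOF: By a Chernoff bound, we may assume that each $(e,\omega)$ has at most $2qM$ marked terminals. The failure probability is at most $2^{10kw}\exp(-qM/3)$.

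Fix a set as in the claim. Counting its $K_0$-subsets and using Claim 4.5A shows that at least
$$\binom L2\Big/\binom{K_0}2\ge2^{-10kh}L^2$$
of its pairs satisfy (O1).

Expose the marks on all proper prefixes of its strings. Say that $\beta$ *spoils* $\alpha$ if a proper prefix of some $\beta_e$ has a mark within distance 2 of the edge of $\alpha$. A link has at most $2k$ nonempty proper prefixes, and each mark is near at most one of the spread edges. Thus, when the exposed marks obey the bound above, at most $4kqML\le2^{-10kh-1}L^2$ ordered pairs are spoiled. At least $2^{-10kh-1}L^2$ pairs satisfy (O1) with neither link spoiling the other.

The marks on the full strings are still unexposed, because the strings in each column have equal length. For an unspoiled pair, each of the $2(k-1)$ grants in (O2) holds with probability at least $q(1-q)^{64}\ge q/2$. All these events are independent, within and across pairs, because the strings are distinct and the edges are spread.

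The probability that no pair satisfies both conditions is therefore at most
$$\exp\bigl(-2^{-10kh-1}L^2(q/2)^{2k}\bigr)\le\exp(-2^{2h}L).$$
There are at most $2^{10kwL}\le2^{10\cdot2^hL}$ sets, so a union bound finishes the proof. □

CLAIM 4.5C *Every set as in the lemma contains a pair satisfying (O1), (O2) and (O3).*

PROOF: There are $K^L$ ways to select one link on each edge. By Claim 4.5B, each selection contains a pair satisfying (O1) and (O2). A pair lies in $K^{L-2}$ selections, so there are at least $K^2$ such pairs.

The polynomials are distinct, so these pairs satisfy (O3) independently, each with probability $M^{-2}$. The failure probability for one set is at most $\exp(-K^2/M^2)=\exp(-M^6)$. There are at most $2^{10kwLK}\le2^{10\cdot2^hM^5}$ sets, and a union bound applies. □

This proves the lemma. ∎

### 4.5 From a tree to a clique

**Lemma 4.6** *Suppose that the tables satisfy the conclusion of Lemma 4.5. If some tree $T$ has $\|T-D\|_\infty<\frac52-\frac1{2m}$, then $G$ has a $k$-clique.*

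**Proof:** Put $R=11+\frac1{2m}$. Close pairs have distance less than $R$ in $T$, and far pairs have distance greater than $R$. Give each species the closed ball of radius $R/2$ around it in $T$. The balls of close pairs meet, and those of far pairs are disjoint.

Choose a point $o$ such that each branch at $o$ contains at most $M/2$ terminals. Partition the terminals by branch, making any terminal at $o$ a singleton. By Theorem 2.3, at least $\gamma M/2$ edges of $H$ join different parts. Since $H$ has bounded degree, these include a spread set $X$ with $|X|\ge\gamma'M$, for an absolute constant $\gamma'>0$.

Call a link $\alpha$ *lit* if the ball of some $\alpha(t)$ contains $o$, and fix one such $t$ as its *label*. By the definition of far pairs,
$$\text{two lit links with the same label are not opposed.}\tag{2}$$

CLAIM 4.6A *For each $f\in X$, the prover has a strategy in the copy on $f$ under which every finished play is lit.*

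PROOF: Consider any path between the ends of this copy. The union of the balls along it is connected and contains both terminals, so it contains $o$. Hence the lit links separate the two ends. A set of links separating a parallel composition separates every component. A set separating a series composition separates some component. The prover always chooses such a component. □

Fix these strategies, and put $\Lambda=M^{7k}$ and $A=(2m+1)4^k$. Given $f\in X$, distinct indices $i,j$, and the coordinates $c_{-i}$ of $c$ other than $c_i$, let $\mathcal P(f,i,j,c_{-i})$ be the set of polynomials named for $i$ on the pair $\{i,j\}$ as $c_i$ ranges over $F$. Call $f$ *rich* for $(i,j,c_{-i})$ if this set has more than $\Lambda$ members.

CLAIM 4.6B *For each $(i,j,c_{-i})$, fewer than $AL$ edges of $X$ are rich.*

PROOF: Suppose that $AL$ edges are rich. We choose $AK$ lit links on each, one at a time, all with the given pair, focus $i$ and $c_{-i}$. The total number of links is $A^2LK\le M^6$.

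At any stage, call $(\xi,y)$ *seen* if an earlier link revealed a symbol at the point $\xi$ whose component for $i$ is $y$. There are at most $2kM^6$ seen pairs. Call a polynomial *forbidden* if it is $P^\alpha$ for an earlier link $\alpha$, or if it agrees with seen pairs at $k$ distinct points. By interpolation, at most
$$M^6+(2kM^6)^k\le\Lambda$$
polynomials are forbidden.

On the current rich edge, the verifier chooses $c_i$ so that the prover names a polynomial for $i$ that is not forbidden. She then treats the columns containing $i$ in turn. In each, she asks for symbols until the revealed string is nonempty and is not a prefix of an earlier link's string in that column.

Every symbol except the last in its column gives an agreement with a seen pair. These agreements are at distinct points, so there are at most $k-1$ of them. She therefore finishes within $2k-2$ questions. The resulting link is lit, has a new polynomial, and has a new string in every column containing $i$.

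The *type* of a chosen link consists of its label and the lengths of its $k-1$ strings. There are at most $A$ types. On each edge some type occurs at least $K$ times, and the same type does so on at least $L$ edges. This gives a regular set as in Lemma 4.5 whose links all have one label. It contains an opposed pair, contradicting (2). □

Now choose $f\in X$ and $c\in F^k$ uniformly and independently. By Claim 4.6B, the probability that $f$ is rich for some $(i,j,c_{-i})$ is at most $k^2AL/|X|\le1/4$.

Put $\mathcal P_i=\bigcup_{j\ne i}\mathcal P(f,i,j,c_{-i})$. This set does not depend on $c_i$. If $f$ is not rich for any $(i,j,c_{-i})$, then $|\mathcal P_i|\le k\Lambda$. Two distinct polynomials agree at fewer than $k$ points. So the probability that, for some $i$, the set $\mathcal P_i$ has size at most $k\Lambda$ and contains two polynomials agreeing at $c_i$ is at most
$$k\cdot(k\Lambda)^2\cdot k2^{-w}=k^42^{336k^3h-w}\le1/4.$$

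Fix $f$ and $c$ avoiding both events, and let $\sigma$ be the prover's reply to $c$. Whichever pair containing $i$ the verifier chooses, the polynomial named for $i$ belongs to $\mathcal P_i$ and has value $\sigma_i$ at $c_i$. It is therefore always the same polynomial $P_i$. By step 4 of the game, $P_1,\dots,P_k$ are pairwise adjacent vertices of $G$. ∎

Lemmas 4.4, 4.5 and 4.6 prove Theorem 4.1.

## 5 Consequences for Approximation

**Theorem 5.1** *Fix a ratio $\rho<5/3$.*

1. *A polynomial-time $\rho$-approximation would decide $k$-Clique in randomized time $2^{O(k^5)}|V|^{O(1)}$, contradicting Hypothesis A.*
2. *For any constant $a\ge0$, a $\rho$-approximation running in time $n^{O(\log^a n)}$ would decide 3SAT with $\mu$ clauses in randomized time $2^{O(\mu^{5(1+a)/6})}$. For $a<1/5$ this contradicts Hypothesis B.*

*Both statements hold even if the approximation algorithm is randomized and is required to work only on metrics.*

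**Proof:** Choose $m$ with $\rho<\frac53-\frac1{3m}$. Apply Theorem 4.1, run the approximation, and accept if the error of its tree is below $\frac52-\frac1{2m}$. A randomized approximation can be amplified by repeating it and keeping the best tree. This proves the first statement.

For the second, divide the clauses evenly into $k=\lceil\mu^{1/6}\rceil$ groups. Make a vertex for each group and each assignment to its variables that satisfies it. Join compatible assignments from different groups. This graph has $2^{O(\mu^{5/6})}$ vertices, and it has a $k$-clique exactly when the formula is satisfiable. Theorem 4.1 then produces $n=2^{O(\mu^{5/6})}$ species. ∎

Together with Theorem 3.3, this gives:

**Corollary 5.2** *For every constant $\rho$ with $3/2<\rho<5/3$, Numerical Taxonomy under $L_\infty$ can be approximated within $\rho$ in time $n^{O(\log n)}$. Under either Hypothesis A or Hypothesis B, it cannot be so approximated in polynomial time. Nor is this approximation NP-hard, unless every problem in NP is solvable in time $2^{O(\log^2N)}$ on inputs of length $N$.*
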